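# A Depth Hierarchy for the Decision Boundaries of Random ReLU Binary Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a typical wide ReLU classifier of fixed depth needs all of its layers. Consider a random Gaussian ReLU binary classifier of fixed depth $L$ with $N$ units, whose input dimension and hidden widths are at least $n$. With probability $1-O(n^{-c})$, for every $M$ between $N$ and $e^{cn}$, each network of smaller depth and width $M$ mislabels a set of standard Gaussian measure at least $\exp(-C\log^2 M)$. The competing network may have unbounded weights, threshold units and skip connections. On an input distribution that depends on the classifier and on $M$, its error is at least $1/2-1/M$. For polynomial $N$, reproducing the decision regions with one layer less therefore takes exponential width. The bounds hold for every procedure that asks $L-1$ rounds of $M$ halfspace queries. For such procedures the order $\log^2M$ is sharp when $L\ge3$ and $N^C\le M\le e^{\sqrt n}$. For networks, improving this order at all depths would separate $\mathsf P$ from $\mathsf{TC}^0$.

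## 1 Introduction

Does one more layer let a network draw decision boundaries that it could not draw before? The known positive answers rest on networks with carefully chosen weights [10, 18, 21, 24]. For networks with typical weights, much of the evidence points the other way. The expected number of linear pieces along a line depends essentially on the number of units, however they are arranged in layers [12]. At fixed depth, a polynomial of bounded degree approximates a wide random network to any fixed accuracy [6].

Li [14] took the question to the decision boundary itself. Starting from the tropical description of the boundary [1, 26], that work computes how often a great circle crosses the boundary of a random Gaussian classifier. With zero biases, the rate is that of a hyperplane at every fixed depth, up to an error exponentially small in the width. This leaves open whether the boundary of an individual random network has any feature that requires its depth.

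This work shows that it does, at every fixed depth. With high probability, no network with fewer layers and subexponential width has the same decision regions as a random classifier of polynomial size. The obstruction is visible under the standard Gaussian input distribution: a shallower network of width $M$, in the range $N\le M\le e^{cn}$ of the abstract, has classification error at least $\exp(-C\log^2M)$. This error is small, but we show that its order cannot be improved at all depths without a major advance in circuit complexity.

The feature that records the depth is a *corner* of the boundary, a place where the output and many units of every hidden layer vanish together. We zoom in near a corner in $L-1$ steps. Each step makes one more layer of the competitor affine and uses up one hidden layer of the random network. After the last step the competitor's prediction is fixed, while the true label is still a fair coin. To defeat width $M$ we need about $\log M$ units within $M^{-O(1)}$ of zero, and this is the source of the exponent $\log^2M$.

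It remains to show that an individual network has enough corners. The crossing formula of [14] is a first-moment computation in codimension one. We prove a lower bound in high codimension that holds for a single network with high probability.

## 2 Related work

Depths two and three were separated by Eldan and Shamir [10] and by Daniely [5]. Later results treat Lipschitz targets [22], Gaussian inputs [2] and product distributions [7]. Telgarsky [24] and Ren et al. [20] separate depths that are far apart.

The closest result is the hierarchy of Safran [21]. For each fixed depth, it constructs a function and an input distribution for which removing one layer forces exponential width at constant $L^2$ error, with unrestricted weights. Corollary 3.2 gives a hierarchy of that form whose witnesses are typical networks. It also applies to classification error, where only the sign has to be matched, and it gives a quantitative bound under the Gaussian distribution.

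A second line asks whether depth helps for most weights. Cohen et al. [3] proved this for convolutional arithmetic circuits against shallow ones. Cohen and Shashua [4] found that the corresponding almost-everywhere statement fails for their rectifier architectures. For fully connected random ReLU networks, the results in [12, 14, 19] count regions, kinks and crossings.

Vardi and Shamir [25] showed that separations beyond small depths, for benign functions and distributions at inverse-polynomial accuracy, would resolve open problems on threshold circuits. Corollary 3.4 adapts their idea of extracting bits and simulating a circuit. It places this barrier at the accuracy reached by our lower bound.

Several ideas in the proofs are borrowed. Simplifying a competitor layer by layer is the plan of random restrictions [13] and round elimination [17], and we claim no novelty for this plan. Distributions with many scales were used for depth separation in [15]. The local geometry of a corner is the transversality of bent hyperplanes [11]. Condition (4) below is an uncertainty principle in the style of [9]. Our volume bound uses the energy method of the Marstrand–Mattila slicing theorems [16] and the second-moment argument for random projections of [8]. The singular value estimate in Appendix D is an elementary version of [23].

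## 3 Depth complexity of deep ReLU ensembles

**Random ReLU ensembles.** We use the ensemble of [14]. For $h^{(0)}=x\in\mathbb R^{p_0}$, let
$$y^{(l)}=W^{(l)}h^{(l-1)}+b^{(l)},\qquad h^{(l)}=(y^{(l)})^+,\qquad l=1,\dots,L-1,$$
and let $(f_1,f_2)=W^{(L)}h^{(L-1)}+b^{(L)}$. All parameters are independent, with
$$W^{(l)}_{ij}\sim\mathcal N(0,\sigma_l^2/p_{l-1}),\qquad b^{(l)}_i\sim\mathcal N(0,\sigma_{b,l}^2),\qquad \sigma_l>0,\quad \sigma_{b,l}\ge0 .$$
Put $g:=(f_1-f_2)/\sqrt2$. The label of $x$ is $\mathbf 1\{g(x)>0\}$. We write
$$d:=p_0,\qquad n:=\min_{0\le l\le L-1}p_l,\qquad N:=1+\sum_{l=0}^{L-1}p_l .$$
The depth $L\ge2$ and the variances are fixed throughout. The constants $c,C>0$ depend only on them.

Let $\mu$ be the standard Gaussian measure on $\mathbb R^d$. For a classifier $F$ and a distribution $\mathcal D$, set
$$\operatorname{err}_{\mathcal D}(F):=\mathcal D\{x:F(x)\ne\mathbf 1\{g(x)>0\}\}.$$

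**Competing classifiers.** A *competing network* of depth $R$ and width $M$ has $R-1$ hidden layers of at most $M$ units. Each unit applies $t\mapsto t^+$ or $t\mapsto\mathbf 1\{t>0\}$ to an affine function of the input and of all earlier layers. The output $\tilde g$ is an affine function of the input and of all units, and the prediction is $\mathbf 1\{\tilde g>0\}$. The weights are arbitrary and may depend on the random network.

We prove the lower bound in a stronger model. An *$(R,M)$-classifier* works in $R$ rounds. In each round it chooses at most $M$ affine functions $\ell$ and learns the bits $\mathbf 1\{\ell(x)>0\}$. Its choices and its final prediction are arbitrary functions of the earlier answers and of the random network.

A competing network of depth $R$ and width $M$ is an $(R,M)$-classifier, because its pre-activations in a layer are affine in $x$ once the states of the earlier layers are known. For the same reason, the random network itself is an $(L,N)$-classifier with no error.

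**Theorem 3.1 (Depth hierarchy).** *With probability at least $1-Cn^{-c}$ over the network, the following holds for every integer $M$ with $N\le M\le e^{cn}$. There is a probability distribution $\mathcal D_M$ on $\mathbb R^d$ such that:*

*(a) Every $(L-1,M)$-classifier $F$ has $\operatorname{err}_{\mathcal D_M}(F)\ge\frac12-\frac1M$.*

*(b) The density of $\mathcal D_M$ with respect to $\mu$ is at most $\exp(C\log^2M)$.*

*(c) For some $\omega\ge M^{-C}$, we have $\omega\le|g|\le2\omega$ almost surely under $\mathcal D_M$.*

**Corollary 3.2.** *On the same event and in the same range of $M$, every $(L-1,M)$-classifier $F$ satisfies*
$$\operatorname{err}_\mu(F)\ge\exp(-C\log^2M).\tag{1}$$
*Every competing network $\tilde g$ of depth less than $L$ and width $M$ satisfies (1), and also*
$$\|g-\tilde g\|^2_{L^2(\mu)}\ge\exp(-C\log^2M),\qquad \|g-\tilde g\|^2_{L^2(\mathcal D_M)}\ge\tfrac1{16}\|g\|^2_{L^2(\mathcal D_M)} .$$
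*In particular, if $N\le e^{cn}$, then a competing network of depth less than $L$ with the same decision regions as $g$ has width greater than $e^{cn}$.*

Indeed, by (a) the mislabeled set has $\mathcal D_M$-measure at least $1/4$. On that set $|g-\tilde g|\ge\omega$ by (c). Part (b) transfers both statements to $\mu$.

Next we ask whether (1) has the right order. Two rounds are enough to attain it.

**Theorem 3.3 (Two rounds).** *With probability at least $1-Cn^{-c}$, for every integer $M\ge N^C$ there is a $(2,M)$-classifier $F$ with*
$$\operatorname{err}_\mu(F)\le\exp(-c\log^2M)+e^{-cn}.\tag{2}$$
*If all bias variances are positive, the term $e^{-cn}$ can be omitted.*

**Remark.** Let $2\le R\le L-1$ and $N^C\le M\le e^{\sqrt n}$. With high probability, the least Gaussian error of an $(R,M)$-classifier is then $\exp(-\Theta(\log^2M))$. With positive bias variances this holds up to $M=e^{cn}$. Rounds $3,\dots,L-1$ can thus improve only the constant in the exponent, while round $L$ brings the error to zero. The exponential threshold is also of the right order in this model when $N=O(n)$, since a single round of $N2^N$ queries can test every activation pattern.

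For networks, the matching upper bound is conditional. Here $\mathsf{TC}^0$ is the non-uniform class of constant-depth, polynomial-size threshold circuits.

**Corollary 3.4.** *If $\mathsf P\subseteq\mathsf{TC}^0$, then there is a depth $D$, independent of $L$, such that Theorem 3.3 holds for competing networks of depth $D$ and width $M$.*

Take polynomial widths and $M=\lfloor e^{\sqrt n}\rfloor$, for example. Improving (1) to $\exp(-o(\log^2M))$ for networks, at every $L$, would then prove $\mathsf P\not\subseteq\mathsf{TC}^0$.

## 4 Derivation

We outline the proof of Theorem 3.1. The complete proofs are in Appendices B–E.

**Coordinates at a corner.** Let $Z$ consist of the output unit $o$ and of $m\asymp\log M$ units from each hidden layer. Near a point where exactly these units vanish, all other units keep their state. The pre-activations $z=(y_i)_{i\in Z}$ then satisfy
$$z=Jx+a+Az^+,\tag{3}$$
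where $A_{ij}=0$ unless unit $j$ lies in an earlier layer than unit $i$. If $J$ has full row rank, we can use $z$ as a coordinate on a transverse slice. The label is the sign of $z_o$, and the input is an affine function of $z-Az^+$.

**Removing one round.** In these coordinates, a query is a sum of functions of one variable:
$$\text{const}+\sum_{j\in Z}\big(\beta_jz_j-(A^\top\beta)_jz_j^+\big).$$
For typical $A$, if $\beta$ is nonzero above the lowest layer, then $\beta$ and $A^\top\beta$ cannot both be sparse. We move the whole lowest layer away from zero, together with a random fraction of the higher layers. Each nonconstant query then moves away from zero, except with probability $e^{-cm}$. On a much smaller box, all $M$ answers are constant, and what remains is a corner with one layer less (Appendix B).

**Volume of the corners.** We impose the conditions $y_i\approx0$ one at a time. Each one cuts the current set of inputs with a thin random slab in feature space. The slab keeps a share proportional to its width, provided the features of the set are well spread. A two-point computation through the layers shows that they stay well spread for a linear number of cuts (Appendix C).

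A one-point computation then shows that $J$ and $A$ are well conditioned on most of the resulting set (Appendix D).

## 5 Conclusion

The decision boundary of a wide random ReLU classifier of fixed depth requires every layer of the network, even when its crossing rate is close to that of a hyperplane. The depth is recorded in corners of high codimension. The Gaussian volume near these corners bounds the error of every shallower classifier from below.

Our constants depend on $L$, and we have not treated depths that grow with the width. We have also not treated training. Proposition B.2 holds for a deterministic matrix, so it applies to any network with a well-conditioned corner. The next question is whether training preserves such corners near the data.

## A Notation

Put $H:=L-1$, and write $|\cdot|$ for the Euclidean norm. The constants $c,C,K$ may change from line to line, while constants with subscripts stay fixed. We assume that $n$ is large, since the theorems are otherwise vacuous.

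**Standard form.** Let $\alpha_l:=\sigma_{l+1}/\sqrt{p_l}$, so that $1/N\le\alpha_l\le1$, and let
$$u_l(x):=(\alpha_lh^{(l)}(x),\ \sigma_{b,l+1})\in\mathbb R^{p_l+1}.$$
Then $y^{(l)}=\mathbf W_lu_{l-1}$ for independent standard Gaussian matrices $\mathbf W_l$. We treat $g$ as the pre-activation of a single unit $o$ in layer $L$, so $\mathbf W_L$ has one row.

With probability $1-Ce^{-cn}$, every $\mathbf W_l$ has operator norm at most $N$. We call this the *norm event*. On it, all pre-activations are $N^L$-Lipschitz in $x$.

**Normalized pre-activations.** Let $\hat u_l:=u_l/|u_l|$, taken to be a fixed unit vector if $u_l=0$. Let $\xi^{(l)}:=\mathbf W_l\hat u_{l-1}$, so that $y^{(l)}=|u_{l-1}|\,\xi^{(l)}$. For fixed $x$, the variables $\xi_i(x)$ over all units $i$ are independent standard Gaussians. They determine every $u_l(x)$. Conditionally on them, the matrices $\mathbf W_l$ are independent, and
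$$\mathbf W_l\overset d=\xi^{(l)}\hat u_{l-1}^\top+\tilde{\mathbf W}_l\,(I-\hat u_{l-1}\hat u_{l-1}^\top)$$
with $\tilde{\mathbf W}_l$ standard Gaussian.

**Regular inputs.** An input is *regular at layer $0$* if $d/2\le|x|^2\le2d$. It is *regular at a hidden layer $l$* if $|\xi^{(l)}|^2\le2p_l$ and at least $p_l/20$ of the units $i>p_l/2$ have $\xi^{(l)}_i\ge1$.

Let $\mathcal R_l$ be the set of inputs that are regular at layers $0,\dots,l$. By induction, $1/K\le|u_l|\le K$ on $\mathcal R_l$. Since $\mathbb P(\mathcal N(0,1)\ge1)>0.15$, Chernoff bounds give $\mathbb E\,\mu(\mathcal R_H^{\,c})\le Ce^{-cn}$.

## B Removing the rounds at a corner

This appendix does not involve the random network. Let $q\ge1$ be an integer, and put $m=4Hq$ and $k=Hm+1$. Let $Z$ be the disjoint union of *layers* $Z_1,\dots,Z_H$ of size $m$ and $Z_{H+1}=\{o\}$. We write $Z_{>r}$ for the union of the layers above $r$, and similarly $Z_{\ge r}$ and $Z_{\le r}$.

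**Definition B.1.** Let $0<\kappa\le1$. A matrix $A\in\mathbb R^{Z\times Z}$ is *$(q,\kappa)$-spread* if its entries are at most $1/\kappa$ in absolute value, $A_{ij}=0$ unless $j$ lies in an earlier layer than $i$, and
$$|(A^\top\beta)_B|\ge\kappa|\beta|\tag{4}$$
whenever $r\le H$, the set $B\subseteq Z_r$ has $q$ elements, and $\beta$ is supported on at most $q$ elements of $Z_{>r}$.

Put $T(z):=z-Az^+$. By triangularity, $T$ is a volume-preserving bijection of $\mathbb R^Z$.

### B.1 A distribution with many scales

Let $1/\epsilon\ge2$ be an integer. We define a random vector $\zeta\in[-1,1]^Z$ with independent coordinates. For $j\in Z_l$ with $l\le H$, first draw a *release time* $r_j$ uniformly from $\{1,\dots,l\}$.

- If $r_j<l$, then $\zeta_j$ is uniform on $(-\epsilon^{r_j-1},0)$.
- If $r_j=l$, then $\zeta_j$ is uniform on $(-\epsilon^{l-1},\epsilon^{l-1})$.

For the output, $r_o=H+1$ and $\zeta_o$ is uniform on $\{\epsilon^H/2<|\zeta_o|<\epsilon^H\}$. The density of $\zeta$ with respect to the uniform distribution on $[-1,1]^Z$ is at most $(2\epsilon^{-H})^k$.

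**Proposition B.2.** *Let $A$ be $(q,\kappa)$-spread, and put*
$$\delta:=e^{-q/(2H)}+32k^4\epsilon/\kappa^3 .$$
*Every $(H,M)$-classifier $F$ on $\mathbb R^Z$ satisfies*
$$\mathbb P\big(F(T(\zeta))\ne\mathbf 1\{\zeta_o>0\}\big)\ge\tfrac12-HM\delta .$$

For $1\le r\le H+1$, call $j$ *alive at time $r$* if $r_j\ge r$. Define a random box $Q_r$ as follows. Its $j$-th side is $(-\epsilon^{r-1},\epsilon^{r-1})$ if $j$ is alive. Otherwise it is the open interval of the grid $\epsilon^{r-1}\mathbb Z$ that contains $\zeta_j$. Almost surely,
$$Q_1\supset Q_2\supset\dots\supset Q_{H+1}\ni\zeta .$$

The boxes $Q_1,\dots,Q_r$ reveal which coordinates are alive at time $r$. Given these boxes, the coordinates are still independent. A coordinate that is not alive is uniform on its side, and that side does not contain $0$. An alive coordinate $j\in Z_l$ with $l\le H$ has $r_j=r$ with probability $1/(l-r+1)\ge1/H$.

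### B.2 One query

**Lemma B.3.** *Fix $r\le H$ and condition on $Q_1,\dots,Q_r$. Suppose that at least $2q$ elements of $Z_r$ are alive at time $r$. For every affine function $\ell$, the probability that $\mathbf 1\{\ell\circ T>0\}$ is not constant on $Q_{r+1}$ is at most $\delta$.*

*Proof.* Let $\beta$ be the gradient of $\ell$. Then
$$\phi(z):=\ell(T(z))=\text{const}+\sum_j\phi_j(z_j),\qquad \phi_j(t)=\beta_jt-(A^\top\beta)_j\,t^+ .$$
Let $\Lambda$ be the largest absolute slope that any $\phi_j$ takes on the $j$-th side of $Q_r$. If $\Lambda=0$, then $\phi$ is constant on $Q_r$. So assume $\Lambda>0$.

Reveal which coordinates have $r_j=r$, and reveal their signs. Each coordinate with $r_j\le r$ is now uniform on an interval of length $\epsilon^{r-1}$ on which $\phi_j$ is affine. Call such a coordinate *steep* if its absolute slope there is at least $\kappa^3\Lambda/(8k^3)$. We claim that a steep coordinate exists, except with probability $e^{-q/(2H)}$. Put
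$$b:=\max_{i\in Z_{>r}}|\beta_i|,\qquad I:=\{i\in Z_{>r}:|\beta_i|\ge\kappa^2b/(2k^2)\}.$$
By triangularity, $|(A^\top\beta)_j|\le kb/\kappa$ for $j\in Z_{\ge r}$.

*Case 1: $b<\kappa\Lambda/(4k)$.* All absolute slopes in $Z_{>r}$ are less than $\Lambda/2$. So $\Lambda$ is attained at some $j\in Z_{\le r}$, and this coordinate has $r_j\le r$. If $j$ is not alive, then $\phi_j$ has only one slope on its side. If $j$ is alive, then $j\in Z_r$, and its two slopes differ by less than $\Lambda/4$. In both situations $j$ is steep.

*Case 2: $b\ge\kappa\Lambda/(4k)$ and $|I|>q$.* Each of the at least $q$ elements $i\in I\setminus\{o\}$ independently has $r_i\le r$ with probability at least $1/H$. Such a coordinate lies in a layer above $r$, so it is negative and its slope is $\beta_i$. It is therefore steep. The failure probability is at most $e^{-q/H}$.

*Case 3: $b\ge\kappa\Lambda/(4k)$ and $|I|\le q$.* Apply (4) to the restriction $\beta_I$, which has norm at least $b$. Every $B\subseteq Z_r$ of size $q$ contains some $j$ with $|(A^\top\beta_I)_j|\ge\kappa b/k$. The other coordinates of $\beta$ change this entry by at most
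$$k\cdot\kappa^{-1}\cdot\frac{\kappa^2b}{2k^2}=\frac{\kappa b}{2k}.$$
So fewer than $q$ elements $j\in Z_r$ have $|(A^\top\beta)_j|<\kappa b/(2k)$.

Hence at least $q$ alive elements of $Z_r$ have two slopes that differ by at least $\kappa b/(2k)$. For each of them, one slope has absolute value at least $\kappa b/(4k)\ge\kappa^3\Lambda/(8k^3)$. These coordinates all have $r_j=r$, and their signs are independent and uniform. The failure probability is at most $2^{-q}$. This proves the claim.

The oscillation of $\phi$ on $Q_{r+1}$ is at most $2k\Lambda\epsilon^r$. So the answer can be nonconstant there only if $|\phi(\zeta)|\le2k\Lambda\epsilon^r$. Condition on all coordinates except a steep one. This event then has probability at most
$$\frac{4k\Lambda\epsilon^r}{\epsilon^{r-1}\,\kappa^3\Lambda/(8k^3)}=\frac{32k^4\epsilon}{\kappa^3}.\qquad\square$$

### B.3 Proof of Proposition B.2

Let $\mathcal E_r$ be the event that all answers in rounds $1,\dots,r-1$ are constant on $T(Q_r)$. This event is determined by $Q_r$, and $\mathcal E_1$ always holds. On $\mathcal E_r$, the queries of round $r$ form a list of at most $M$ affine functions that is also determined by $Q_r$.

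The number of elements of $Z_r$ alive at time $r$ is binomial with mean $m/r\ge4q$. It is less than $2q$ with probability at most $e^{-q/2}\le\delta$. Lemma B.3 and a union bound give
$$\mathbb P(\mathcal E_r\setminus\mathcal E_{r+1})\le\delta+M\delta\le2M\delta .$$
Hence $\mathbb P(\mathcal E_{H+1})\ge1-2HM\delta$.

On $\mathcal E_{H+1}$ the prediction is determined by $Q_{H+1}$. This box is independent of $\zeta_o$, whose sign is uniform. The error is therefore at least $\frac12\mathbb P(\mathcal E_{H+1})$. $\square$

## C Volume of the corners

Call the first $8m$ units of each hidden layer *candidates*. A *selection* is a set $Z$ consisting of the output $o$ and of $m$ candidates from each hidden layer. It has $k=Hm+1$ elements. For any set $Z$ of units and $0<\eta\le1$, put
$$S_Z:=\{x:|\xi_i(x)|\le\eta\text{ for all }i\in Z\}.$$

**Proposition C.1.** *There are constants $c_0,C_1$, independent of $m$ and $\eta$, with the following property. If $\log N\le m\le c_0n$, then with probability at least $1-Cn^{-c}$ some selection $Z$ satisfies*
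$$\mu(S_Z\cap\mathcal R_H)\ge e^{-C_1m}\eta^k .$$

Let $s:=\lfloor n/300\rfloor$, and take $c_0$ so small that $9mH\le s$. Then all candidates in layer $l$ have index at most $p_l/2$.

We use the following bound repeatedly. If $w$ is a standard Gaussian vector and $v,v'$ are unit vectors, the formula for the bivariate Gaussian density gives
$$\mathbb P(|w\cdot v|\le\eta,\ |w\cdot v'|\le\eta)\le\frac{\eta^2}{\sin\angle(v,v')}.\tag{5}$$

### C.1 Pairs of inputs stay apart

Let $\theta_l(x,x'):=\sin\angle(\hat u_l(x),\hat u_l(x'))$.

**Lemma C.2.** *Let $0\le l\le H$, and let $Z$ be a set of candidates in layers at most $l+1$. Then*
$$\mathbb E\iint_{(S_Z\cap\mathcal R_l)^2}\theta_l^{-s}\,d\mu\,d\mu\le K^s\eta^{2|Z|}.$$

*Proof.* We first treat one hidden layer $j$. Fix $x,x'$, and condition on the earlier layers and on the rows $i\le p_j/2$ of $\mathbf W_j$. Suppose that $x,x'\in\mathcal R_{j-1}$ and $\theta:=\theta_{j-1}>0$. We claim that, for a large constant $K$,
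$$\mathbb P(\theta_j\le t,\ x,x'\in\mathcal R_j)\le t^{-1}(Kt/\theta)^{n/40}\qquad(0<t\le\theta/K).\tag{6}$$

Write $\xi=\xi^{(j)}(x)$ and $\xi'=\xi^{(j)}(x')$. Condition also on $\xi'$, and assume that $x'$ is regular. Choose a set $I$ of $\lceil p_j/20\rceil$ indices $i>p_j/2$ with $\xi_i'\ge1$. The variables $\xi_i$, $i\in I$, are independent Gaussians with standard deviation $\theta$.

The vectors $u_j(x)$ and $u_j(x')$ have nonnegative entries. So on the event in (6), their normalizations are within $2t$ of each other. The norms of $u_{j-1}$ and $u_j$ are bounded above and below at both inputs. It follows that
$$\sum_{i\in I}(\xi_i^+-\lambda\xi_i')^2\le Cp_jt^2\qquad\text{for some }\lambda\in[1/C,C].$$
Since $|\xi'|^2\le2p_j$, we may round $\lambda$ to a grid of $C/t$ points in this interval, at the cost of a larger constant.

At least half of the indices in $I$ then satisfy $|\xi_i^+-\lambda\xi_i'|\le Ct$. For small $t$ this forces $\xi_i>0$, so it confines $\xi_i$ to an interval of length $2Ct$. A union bound gives the probability $(C/t)\,2^{|I|}(Ct/\theta)^{|I|/2}$, which implies (6).

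Integrating (6), we obtain for $1\le a\le n/100$
$$\mathbb E[\theta_j^{-a};\ x,x'\in\mathcal R_j]\le(K/\theta)^a+\int_0^{\theta/K}a\,t^{-a-2}(Kt/\theta)^{n/40}\,dt\le2(K/\theta)^{a+1}.\tag{7}$$

Now integrate out the layers from $l+1$ down to $1$. In each layer $j\le l$, first use (7) for the rows $i>p_j/2$. This raises the exponent by one. By (5), each unit of $Z$ in layer $j\le l+1$ then contributes a factor $\eta^2/\theta_{j-1}$. The exponent never exceeds $s+|Z|+H\le2s\le n/100$. So the expectation in the lemma is at most
$$K^s\eta^{2|Z|}\iint_{\mathcal R_0^2}\theta_0^{-2s}\,d\mu\,d\mu .$$

On $\mathcal R_0^2$ we have $\theta_0\ge c\operatorname{dist}(x,\mathbb Rx')/\sqrt d$. Under $\mu\otimes\mu$, the squared distance has the law $\chi^2_{d-1}$. Since $s\le d/300$, the formula for its negative moments bounds the last integral by $K^s$. $\square$

### C.2 One random slab

**Lemma C.3.** *Let $K\ge1$, and let $\nu$ be a probability measure on a Euclidean unit sphere with*
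$$\iint\sin^{-s}\angle(v,v')\,d\nu\,d\nu\le K^s.$$
*Let $w$ be a standard Gaussian vector. For $0<\eta,t\le1$,*
$$\mathbb P\big(\nu\{v:|w\cdot v|\le\eta\}<t\eta\big)\le C\,(t^c+t^{-2}s^{-1/4}),$$
*where $c$ and $C$ depend only on $K$.*

*Proof.* We may assume that $s$ is large. Let $E$ be the span of the eigenvectors of $\int vv^\top d\nu$ with eigenvalue at least $s^{-1/2}$. Write $v=v_E+v_\perp$. The matrix has trace one, so
$$\dim E\le\sqrt s,\qquad\iint(v_\perp\cdot v_\perp')^2\,d\nu\,d\nu\le s^{-1/2}.\tag{8}$$

Put $\rho:=1/(8K)$. By Markov's inequality, pairs at distance at most $4\rho$ have $\nu\otimes\nu$-measure at most $2^{-s}$. So each ball of radius $2\rho$ has $\nu$-measure at most $2^{-s/2}$. The set $\{|v_\perp|<\rho\}$ is covered by $(3/\rho)^{\sqrt s}$ such balls, and hence has measure at most $1/2$. Let $\nu'$ be the restriction of $\nu$ to its complement, and put
$$Y:=\eta^{-1}\nu'\{v:|w\cdot v|\le\eta\}.$$

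*Conditional mean.* Given $w_E$, the variable $w\cdot v$ is Gaussian with mean $w\cdot v_E$ and variance in $[\rho^2,1]$. By Jensen's inequality,
$$\mathbb E[Y\mid w_E]\ge c\exp\Big(-C\int(w\cdot v_E)^2\,d\nu\Big).$$
Jensen's inequality also gives $\mathbb E\exp\big(\frac14\int(w\cdot v_E)^2d\nu\big)\le\sqrt2$. Therefore $\mathbb P(\mathbb E[Y\mid w_E]<2t)\le Ct^c$.

*Conditional variance.* Write $\mathbb E\operatorname{Var}(Y\mid w_E)$ as an integral of covariances over pairs $(v,v')$. If $|v_\perp\cdot v'_\perp|\le\rho^2/2$, the conditional correlation of $w\cdot v$ and $w\cdot v'$ is at most $1/2$ in absolute value. Their conditional joint density then differs from the product of the marginal densities by at most $C|v_\perp\cdot v'_\perp|$, uniformly on the plane. By (8), these pairs contribute at most $Cs^{-1/4}$.

The remaining pairs have measure at most $Cs^{-1/2}$. For them, bound the expected covariance by the joint probability (5). By Cauchy–Schwarz, they contribute at most
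$$Cs^{-1/4}\Big(\iint\sin^{-2}\angle(v,v')\,d\nu\,d\nu\Big)^{1/2}\le CKs^{-1/4}.$$
Chebyshev's inequality completes the proof. $\square$

### C.3 Proof of Proposition C.1

Fix $x$ and a set $Z$ of candidates. Then $\mathbb P(x\in S_Z)\le\eta^{|Z|}$. Given $x\in S_Z$, the other $\xi_i$ are still independent standard Gaussians, and the units of $Z$ contribute at most $p_l/2$ to $|\xi^{(l)}|^2$. Hence $\mathbb E\,\mu(S_Z\setminus\mathcal R_H)\le Ce^{-cn}\eta^{|Z|}$.

Apply Markov's inequality to this bound and to Lemma C.2, and take a union bound over the $2^{8mH}$ sets of candidates. There are constants $c_1,K_0$ such that, for every small enough $c_0$, the following hold with probability $1-Ce^{-cn}$:
$$\mu(S_Z\setminus\mathcal R_H)\le e^{-c_1n}\eta^{|Z|},\qquad\iint_{(S_Z\cap\mathcal R_l)^2}\theta_l^{-s}\,d\mu\,d\mu\le K_0^s\eta^{2|Z|}.\tag{9}$$
The first bound is for all sets $Z$ of candidates. The second is for all $l$ and $Z$ as in Lemma C.2.

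Use Lemma C.3 with $K=2K_0$. Fix $t_0\in(0,1)$ so that its bound at $t=t_0$ is at most $1/2$ for large $n$. Then decrease $c_0$ so that
$$e^{-c_1n}\le2^{-L}t_0^k,\qquad 4^Lt_0^{-2k}\le2^s.\tag{10}$$

We build $Z$ from the empty set, examining the layers in order and the candidates of each layer in order. While layer $l$ is being examined, the *current set* is $S_Z\cap\mathcal R_{l-1}$. Let $\nu$ be the image under $\hat u_{l-1}$ of $\mu$ conditioned on this set. Abort if the set is null or if $\nu$ violates the hypothesis of Lemma C.3. Otherwise, reveal the row $w$ of the next candidate, and add that candidate to $Z$ if $\nu\{|w\cdot v|\le\eta\}\ge t_0\eta$. After $m$ additions, reveal the rest of the layer and move on.

Each examined row is independent of the current $\nu$, so it is accepted with conditional probability at least $1/2$. The probability that a layer runs out of candidates is at most $\mathbb P(\mathrm{Bin}(8m,\frac12)<m)\le e^{-2m}$.

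On the event (9), the current set in layer $l$ satisfies
$$\mu(S_Z\cap\mathcal R_{l-1})\ge2^{-l}(t_0\eta)^{|Z|}.\tag{11}$$
Indeed, this holds at the start and is preserved by each addition. It is preserved on passing to the next layer by the first parts of (9) and (10). By (11) and the second parts of (9) and (10), the integral in the hypothesis of Lemma C.3 is at most $(2K_0)^s$. So the procedure never aborts on this event.

In layer $L$, apply Lemma C.3 to the output row with $t=n^{-1/16}$. Except with probability $Cn^{-c}$, the resulting selection satisfies
$$\mu(S_Z\cap\mathcal R_H)\ge2^{-L}\,t_0^{k}\,n^{-1/16}\,\eta^k .$$
Since $m\ge\log n$, this is at least $e^{-C_1m}\eta^k$, and all failure probabilities add up to at most $Cn^{-c}$. $\square$

## D Local coordinates and the proof of Theorem 3.1

We first fix one value of $M$ with $N\le M\le e^{cn}$. Set
$$q:=\lceil2H\log(4HM^2)\rceil,\qquad m:=4Hq,\qquad\tau:=e^{-C_2m},\qquad\kappa:=\tau^{2L},\qquad\eta:=\kappa^6,$$
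where $C_2\ge1$ is chosen below. Then $m\asymp\log M$ and $\tau\le1/N$. For small $c$ we have $\log N\le m\le c_0n$ and $2k\le n/20$.

### D.1 Most corners are well conditioned

Fix a selection $Z$. A *pattern* $P=(P_1,\dots,P_H)$ specifies a set of active units outside $Z$ in each hidden layer. The *frozen network* of $P$ replaces the ReLU by the identity on $P$, and by zero on the other hidden units outside $Z$. It keeps the ReLU on $Z$.

The pre-activations of the frozen network on $Z$ satisfy (3), with $J$, $a$ and $A$ determined by $P$ and the weights. On the norm event, all its pre-activations are $N^L$-Lipschitz, and $|A_{ij}|\le N^L\le1/\kappa$.

Call $P$ *good* if $A$ satisfies (4) and $|J^\top\beta|\ge\kappa|\beta|$ for all $\beta$. Call $x\in S_Z\cap\mathcal R_H$ *good* if its activation pattern outside $Z$ is good and $|\xi_i(x)|\ge\tau$ for all hidden units $i\notin Z$.

**Lemma D.1.** *For each selection $Z$, the expected measure of the points of $S_Z\cap\mathcal R_H$ that are not good is at most $e^{Cm}\tau\eta^k$, where $C$ does not depend on $C_2$.*

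*Proof.* Fix $x$. The probability that $x\in S_Z$ and that some other unit has $|\xi_i|<\tau$ is at most $N\tau\eta^k$. Now condition on all the $\xi_i(x)$, and assume that $x\in S_Z\cap\mathcal R_H$. This fixes the pattern $P$ and all the vectors $\hat u_l$.

For $\beta\in\mathbb R^Z$, define the backpropagated vectors
$$v_L:=\beta_o,\qquad v_l:=\beta_{Z_l}+\alpha_l(\mathbf W_{l+1}^\top v_{l+1})_{P_l}\in\mathbb R^{p_l},$$
where restrictions are padded with zeros. The two summands have disjoint supports. The chain rule gives
$$(A^\top\beta)_{Z_r}=\alpha_r(\mathbf W_{r+1}^\top v_{r+1})_{Z_r},\qquad J^\top\beta=\alpha_0(\mathbf W_1^\top v_1)_{\{1,\dots,d\}}.\tag{12}$$

Let $V\subseteq\mathbb R^{p_{l+1}}$ be a subspace determined by $\mathbf W_{l+2},\dots,\mathbf W_L$. Let $B$ be a fixed set of coordinates with $\dim V\le|B|\le k$ and $|(\hat u_l)_B|^2\le1/2$. We claim that, except with probability $2k^{3/2}\tau$,
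$$|(\mathbf W_{l+1}^\top v)_B|\ge\tau|v|\qquad\text{for all }v\in V.\tag{13}$$

By Appendix A, the images of an orthonormal basis of $V$ are independent Gaussian vectors in $\mathbb R^B$ with covariance $I-(\hat u_l)_B(\hat u_l)_B^\top\succeq I/2$. The span of all but one of them is a proper subspace. So each lies within $\sqrt k\,\tau$ of the span of the others with probability at most $2\sqrt k\,\tau$. If none does, then (13) follows by looking at the largest coordinate of $v$ in this basis.

First apply (13) for $0\le l\le H$ with $V=\{v_{l+1}(\beta):\beta\in\mathbb R^Z\}$. For $l\ge1$, take $B$ to be the $k$ units of $P_l$ with the smallest values. For $l=0$, take the $k$ coordinates of $x$ that are smallest in absolute value. Regularity gives $|P_l|\ge2k$, and also $d\ge2k$, so these sets are admissible.

Since $\alpha_l\ge\tau$, we obtain $|v_l|^2\ge|\beta_{Z_l}|^2+\tau^4|v_{l+1}|^2$. Hence
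$$|v_l|\ge\tau^{2(L-l)}|\beta_{Z_{\ge l}}|.\tag{14}$$
By (12) and the case $l=0$ of (13), we get $|J^\top\beta|\ge\kappa|\beta|$.

Next apply (13) with $l=r$, for each $B\subseteq Z_r$ of size $q$ and each $I\subseteq Z_{>r}$ of size at most $q$. Take $V=\{v_{r+1}(\beta):\operatorname{supp}\beta\subseteq I\}$. These sets $B$ are admissible, because $|\xi_i|\le1$ on $B$ while at least $2k$ other units of the layer have $\xi_i\ge1$. Together with (12) and (14), this gives (4).

There are at most $L+4^k$ applications of (13). Since $\mathbb P(x\in S_Z)\le\eta^k$ and $N\le e^m$, the lemma follows. $\square$

There are at most $2^{8mH}$ selections. Choose $C_2$ large. By Markov's inequality, with probability at least $1-e^{-m}$, the set in Lemma D.1 has measure at most $\frac12e^{-C_1m}\eta^k$ for every selection. This choice is not circular, because $C_1$ does not depend on $\eta$.

Combine this with Proposition C.1. With probability $1-Cn^{-c}$, the norm event holds and some selection $Z$ satisfies
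$$\mu\{x:x\text{ is good}\}\ge\tfrac12e^{-C_1m}\eta^k.\tag{15}$$
Fix such a network and such a selection.

### D.2 A product structure

For each good pattern $P$, let $F_P$ be the set of points $x_0$ such that:

- $Jx_0+a=0$ and $|x_0|\le2\sqrt d$;
- the pre-activations of the frozen network at $x_0$ are at least $\kappa$ on $P$, and at most $-\kappa$ on the other hidden units outside $Z$.

Let $K_1\ge1$ be a constant with $1/K_1\le|u_l|\le K_1$ on $\mathcal R_H$. Put $\mathcal Q:=[-K_1\eta,K_1\eta]^Z$ and $J^\dagger:=J^\top(JJ^\top)^{-1}$. For $x_0\in F_P$ and $z\in\mathcal Q$, define
$$X(P,x_0,z):=x_0+J^\dagger(z-Az^+).$$
The displacement satisfies
$$|J^\dagger(z-Az^+)|\le\kappa^{-1}(1+k/\kappa)\sqrt k\,K_1\eta\le\kappa^3.\tag{16}$$

So the frozen pre-activations move by at most $N^L\kappa^3<\kappa$, and those outside $Z$ keep their signs. By induction over the layers, the true and frozen networks agree at $X$. By (3) and the injectivity of $T$, the pre-activations on $Z$ at $X$ equal $z$. In particular,
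$$g(X(P,x_0,z))=z_o .$$
The point $X$ determines $P$ and $z$, and hence $x_0$. Thus the map $X$ is injective.

Its image contains every good point $x$. To see this, let $P$ be the pattern of $x$, let $z\in\mathcal Q$ be its vector of pre-activations on $Z$, and put $x_0:=x-J^\dagger(z-Az^+)$. Then $Jx_0+a=0$ by (3). The other pre-activations at $x$ are at least $\tau/K_1\ge2\kappa$ in absolute value, and $|x|\le\sqrt{2d}$. So (16) gives $x_0\in F_P$.

The range of $J^\dagger$ is orthogonal to $F_P$, and $T$ preserves volume. So for each $P$, the Jacobian of $X$ is the constant $\det(JJ^\top)^{-1/2}$. Let $\varphi$ be the Gaussian density. By (16), the ratio $\varphi(X)/\varphi(x_0)$ lies between $1/2$ and $2$.

On the disjoint union of the sets $F_P$, let $\mathfrak m$ be the measure with density $\det(JJ^\top)^{-1/2}\varphi(x_0)$ with respect to $(d-k)$-dimensional volume. On the image of $X$, the measure $\mu$ and the push-forward of $\mathfrak m\otimes\mathrm{Leb}_{\mathcal Q}$ agree within a factor of $2$. In particular, the total mass $|\mathfrak m|$ is finite, and (15) gives
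$$|\mathfrak m|\operatorname{vol}(\mathcal Q)\ge\tfrac14e^{-C_1m}\eta^k.\tag{17}$$

### D.3 The hard distribution

Let $1/\epsilon:=\lceil128HM^2k^4\kappa^{-3}\rceil$, which is at most $e^{Cm}$. Draw $(P,x_0)$ from $\mathfrak m/|\mathfrak m|$, and independently draw $\zeta$ as in §B.1. Let $\mathcal D_M$ be the law of
$$X(P,x_0,K_1\eta\,\zeta)=x_0+K_1\eta\,J^\dagger T(\zeta).$$

*Part (a).* Given $(P,x_0)$, the input is an affine function of $T(\zeta)$, and its label is $\mathbf 1\{\zeta_o>0\}$. So an $(H,M)$-classifier on $\mathbb R^d$ induces one on $\mathbb R^Z$. The matrix $A$ is $(q,\kappa)$-spread, and our choices of $q$ and $\epsilon$ give $\delta\le1/(2HM^2)$. By Proposition B.2, the conditional error is at least $\frac12-\frac1M$. Now average over $(P,x_0)$.

*Part (b).* By (17) and the density bound in §B.1,
$$\frac{d\mathcal D_M}{d\mu}\le\frac{2\,(2\epsilon^{-H})^k}{|\mathfrak m|\operatorname{vol}(\mathcal Q)}\le8e^{C_1m}\Big(\frac{2}{\epsilon^H\eta}\Big)^k\le e^{Cm^2}\le\exp(C\log^2M).$$

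*Part (c).* Take $\omega:=K_1\eta\epsilon^H/2\ge M^{-C}$.

It remains to treat all $M$ at once. Apply the argument to those values $M_j=N^{2^j}$ that are at most $e^{cn}$. There are $O(\log n)$ of them, so the failure probabilities add up to at most $Cn^{-c}$, with a smaller exponent. For $N\le M\le e^{cn/2}$, use the distribution of the least $M_j\ge M$. Since $M_j\le M^2$, all three parts hold with new constants. $\square$

## E Two rounds

### E.1 Proof of Theorem 3.3

Work on the norm event. Put
$$\Delta:=M^{-1/2},\qquad \Delta':=N^{L+1}\Delta,\qquad j:=\lfloor\tfrac12\log_2M\rfloor .$$

In the first round, compare each coordinate of $x$ with every multiple of $\Delta$ in $[-2\log M,2\log M]$. For $M\ge N^C$ this takes at most $M$ queries. If $\|x\|_\infty\le\log M$, the answers place $x$ in a cube of side $\Delta$. Each pre-activation varies by less than $\Delta'$ on this cube.

Call a unit, possibly the output, *uncertain* if its pre-activation at the center of the cube is at most $\Delta'$ in absolute value. Every other unit has a known sign on the cube.

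Suppose that at most $j$ units are uncertain. Each assignment of states to them makes all their pre-activations affine in $x$. In the second round, query all of these functions, of which there are at most $j2^j\le M$. The answers determine the true states layer by layer, and hence the label.

An error therefore requires $\|x\|_\infty>\log M$ or more than $j$ uncertain units. The first set has measure at most $2d\exp(-\frac12\log^2M)$. An uncertain unit has $|y_i(x)|\le2\Delta'$. If $|u_l(x)|\ge1/K$ for all $l$, it also has $|\xi_i(x)|\le3K\Delta'$. By the independence of the $\xi_i(x)$,
$$\mathbb E\,\mu\{x:\text{more than }j\text{ units have }|\xi_i(x)|\le3K\Delta'\}\le(3KN\Delta')^{j+1}\le M^{-(j+1)/4}.\tag{18}$$
By Markov's inequality, this measure is at most $M^{-(j+1)/8}$, except with probability $M^{-(j+1)/8}$. These probabilities sum to at most $1/n$ over all integers $M\ge N^C$.

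If all bias variances are positive, the lower bound on $|u_l|$ holds everywhere. In general it holds on $\mathcal R_H$, whose complement has measure at most $e^{-cn}$ with probability $1-Ce^{-cn}$. This proves (2). $\square$

### E.2 Proof of Corollary 3.4

Round the weights and biases of the random network to multiples of $2^{-M}$. On the norm event, this changes each pre-activation by at most $2^{-M/2}$ on $\{\|x\|_\infty\le2\log M\}$. Run the procedure of §E.1 for the rounded network. Its uncertain units have $|y_i(x)|\le3\Delta'$ in the original network, so (18) still applies.

Where the lower bound on $|u_l|$ holds, rounding changes the label only if $|\xi_o(x)|\le K2^{-M/2}$. This set has measure at most $2^{-M/4}$, except with probability $K2^{-M/4}$. These probabilities also sum to at most $1/n$. Thus (2) remains valid.

The first round is one layer of threshold units. Consider the map from its answers to the binary digits of the coefficients of the second-round queries, and the map from all answers to the prediction. Both use exact arithmetic on numbers with $O(M)$ bits, so both have Boolean circuits of size $M^{O(1)}$.

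Circuit evaluation is in $\mathsf P$. If $\mathsf P\subseteq\mathsf{TC}^0$, both maps therefore have threshold circuits of size $M^{O(1)}$ and of a depth $D_0$ that does not depend on $L$.

For a bit $b$ and $|x_i|\le M$,
$$b\,x_i=\big(x_i-M(1-b)\big)^+-\big(-x_i-M(1-b)\big)^+ .$$
So one ReLU layer forms all products of digits with input coordinates, and one threshold layer then answers the second-round queries. The resulting network has depth at most $D:=2D_0+4$ and width $M^{O(1)}$. Replacing $M$ by a small fixed power of $M$ changes only the constants in Theorem 3.3. $\square$
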